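# THE SHARP ADVANTAGE OF SKEW-SYMMETRIC OVER CONVEX STABILIZERS IN DIMENSION $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much can be gained when an unstable equilibrium problem in $\mathbb R^n$ is regularized by a strongly skew-symmetric stabilizer instead of a strongly convex one. For a given norm, let $\kappa$ and $K$ be the smallest sizes of stabilizers of these two kinds on the unit ball, with modulus one and with convexity in the second argument. We prove that $K\le4\sqrt{n\kappa}$ for every norm, and that this bound is attained up to logarithmic factors for every order of magnitude of $\kappa$. In particular, for each $0<\varepsilon\le1/2$ there are norms with $\kappa\le C\varepsilon^{-3}$ and $K\ge c\varepsilon n^{1/2-\varepsilon}$. On these norms, the product of bias and sensitivity to data errors is bounded independently of $n$ for a skew-symmetric stabilizer, and is at least $c\varepsilon n^{1/2-\varepsilon}$ for every penalty function, convex or not. The norms are random, and the stabilizers are obtained nonconstructively.

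**Key words.** Equilibrium programming; ill-posed problem; strong skew symmetry; stabilization method; strongly monotone operator; dimension dependence

## 1. Introduction.

Convex minimization, saddle point problems and monotone variational inequalities share a common formulation. Given a closed convex set $\mathbf W\subset\mathbb R^n$ and a function $\Phi$ on $\mathbf W\times\mathbf W$, one seeks an **equilibrium point** $v_*\in\mathbf W$:

$$\Phi(v_*,v_*)\le\Phi(v_*,w),\qquad\forall w\in\mathbf W.\tag{1.1}$$

The function $\Phi$ is **skew-symmetric** if

$$D_\Phi(v,w):=\Phi(v,v)+\Phi(w,w)-\Phi(v,w)-\Phi(w,v)\ge0 .$$

The problem is unstable. For $\Phi(v,w)=\xi w$ on $[-1,1]$, the solution jumps between the endpoints when $\xi$ changes sign. Tikhonov's remedy is to add a small multiple of a strongly convex function $S(w)$. Browder [7] allowed general monotone regularizing operators, and Antipin and Vasil'ev [2] used the stabilizer $\langle v,w\rangle$. M. Xu [19] singled out **strong skew symmetry**,

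$$D_\Omega(v,w)\ge\|v-w\|^2,\tag{1.2}$$

as the counterpart of strong convexity, and proposed to look for new stabilizers $\Omega$ with this property.

The candidate in [19] is $-\|v-w\|^2$. It is concave in $w$, and for $\Phi=0$ the stabilized problem has no equilibrium unless $\mathbf W$ is a point. We therefore require convexity in $w$, and take up the question behind that proposal: *can a strongly skew-symmetric stabilizer do better than all convex ones, and by how much?*

The answer depends on the norm in which solutions are measured. Fix a norm on $\mathbb R^n$, with unit ball $B$, and define two constants.

* $\kappa(B)$ is the infimum of the numbers $a$ for which some $\Omega:B\times B\to\mathbb R$ satisfies (1.2) and is convex and $a$-Lipschitz in $w$.
* $K(B)$ is the infimum of $\sup S-\inf S$ over convex functions $S:B\to\mathbb R$ satisfying

$$\tfrac12S(v)+\tfrac12S(w)-S\big(\tfrac{v+w}2\big)\ge\tfrac18\|v-w\|^2 .\tag{1.3}$$

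Theorems 2.4 and 2.5 show that these constants govern the trade-off between bias and stability of the two kinds of regularization. John's theorem gives $K=O(n)$, and for the Euclidean ball both constants are of order one.

The constant $K$ is well studied. It is governed by martingale inequalities (Pisier [14]), and convex regularizers are nearly optimal for online convex optimization in every geometry (Srebro, Sridharan and Tewari [18]). Martingales can behave much worse than independent sums; see Pisier and Q. Xu [15]. Sherman [17] weakened strong convexity in a different way, to accelerate bilinear games. These works do not compare $K$ with $\kappa$, and I know of no published family of norms for which $K/\kappa$ is unbounded.

We show that the ratio can be polynomial in the dimension, and we find the exponent. **For every norm on $\mathbb R^n$,**

$$\tfrac14\kappa\le K\le4\sqrt{n\kappa}$$

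(Theorem 2.6). **For all $1\le k\le n$ and $0<\varepsilon\le1/2$ there is a norm on $\mathbb R^n$ with**

$$\kappa\le Ck\varepsilon^{-3},\qquad K\ge c\,\varepsilon\,k\,(n/k)^{1/2-\varepsilon}$$

(Theorem 3.7, the main result). Hence, for $n\ge8$,

$$\frac{c\sqrt n}{\ln^4n}\le\sup_B\frac{K(B)}{\kappa(B)}\le4\sqrt n .$$

Section 2 treats the general method, and Section 3 constructs the extremal norms.

| Notation | Description |
|---|---|
| $\Vert\cdot\Vert,\ \Vert\cdot\Vert_*$ | the norm under study and its dual |
| $\Vert\cdot\Vert_1,\ \Vert\cdot\Vert_2$ | the $\ell_1$ and Euclidean norms |
| $y_A$ | the restriction of a vector $y$ to the index set $A$ |
| $\Psi^*$ | the convex conjugate of $\Psi$ |
| $c,\ C$ | positive absolute constants, varying from line to line |

*Table 1. Notation.*

## 2. The stabilization method and the limit of its advantage.

### 2.1. Preliminary facts.

**Definition 2.1.** A map $F:B\to\mathbb R^n$ is **$a$-admissible** if

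$$\|F(v)\|_*\le a,\qquad\langle F(v)-F(w),v-w\rangle\ge\|v-w\|^2,\qquad\forall v,w\in B.$$

**Proposition 2.2.** *The constant $\kappa(B)$ is the infimum of the $a$ for which an $a$-admissible map exists. If such a map exists, so does a continuous $2a$-admissible map. Moreover, $1\le\kappa(B)\le4K(B)$.*

*Proof.* An admissible $F$ gives the stabilizer $\langle F(v),w\rangle$. Conversely, extend $\Omega(v,\cdot)$ to a convex $a$-Lipschitz function on $\mathbb R^n$, and let $F(v)$ be a subgradient at $v$. Then $\langle F(v)-F(w),v-w\rangle\ge D_\Omega(v,w)$.

A monotone map on $B$ is continuous almost everywhere [16, Ch. 12], hence measurable. If $\phi$ is a smooth probability density supported in $B$, then $2\int F(\frac{v+u}2)\phi(u)\,du$ is continuous and $2a$-admissible.

Taking $w=-v$ on the unit sphere gives $\kappa\ge1$. If $S$ satisfies (1.3) and $S'$ is a selection of its subgradients, then $2S'(v/2)$ is $4(\sup S-\inf S)$-admissible. ∎

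The next fact is standard.

**Proposition 2.3.** *If $\Psi$ is convex and $\|\nabla\Psi(\xi)-\nabla\Psi(\xi')\|\le L\|\xi-\xi'\|_*$, then $L\Psi^*$ satisfies (1.3) on its domain.*

*Proof.* We have $\Psi(\xi+h)+\Psi(\xi-h)\le2\Psi(\xi)+L\|h\|_*^2$. Hence

$$\Psi^*(v)+\Psi^*(w)\ge\langle\xi,v+w\rangle-2\Psi(\xi)+\langle h,v-w\rangle-L\|h\|_*^2 .$$

Maximize over $\xi$ and $h$. ∎

We also use Ky Fan's theorem [9]: a continuous function that is convex in its second argument has an equilibrium point on every nonempty compact convex set.

### 2.2. Description of the method and comparison with penalty functions.

The first theorem records the usual stabilization argument, with its constants.

**Theorem 2.4.** *Assume that*

**1)** *$\mathbf W\subset B$ is nonempty, closed and convex, and $\Phi$ is continuous, skew-symmetric and convex in $w$;*

**2)** *$\Omega(v,w)=\langle F(v),w\rangle$, where $F$ is continuous and $a$-admissible, and $\alpha>0$.*

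*Then $\Phi+\alpha\Omega$ has a unique equilibrium $v_\alpha$ on $\mathbf W$, and*

$$\Phi(v_\alpha,v_\alpha)\le\Phi(v_\alpha,w)+2\alpha a,\qquad\forall w\in\mathbf W.\tag{2.1}$$

*As $\alpha\to0$, $v_\alpha$ converges to a solution of (1.1). If $\Phi_\delta-\Phi$ is $\delta$-Lipschitz in $w$, then every equilibrium $\tilde v$ of $\Phi_\delta+\alpha\Omega$ satisfies*

$$\|\tilde v-v_\alpha\|\le\delta/\alpha .\tag{2.2}$$

*Proof.* Existence follows from Ky Fan's theorem, and (2.1) from $\|F\|_*\le a$. Adding the equilibrium inequalities of $\tilde v$ and $v_\alpha$ gives

$$\alpha\|\tilde v-v_\alpha\|^2\le D_{\Phi+\alpha\Omega}(\tilde v,v_\alpha)\le\delta\|\tilde v-v_\alpha\| .$$

This proves (2.2) and uniqueness.

By (2.1), all cluster points of $v_\alpha$ solve (1.1). For any solution $v$, skew symmetry gives $\Phi(v_\alpha,v)\le\Phi(v_\alpha,v_\alpha)$, so $\langle F(v_\alpha),v-v_\alpha\rangle\ge0$. Two cluster points $v',v''$ therefore satisfy $\langle F(v')-F(v''),v'-v''\rangle\le0$, and they coincide. ∎

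Thus the **bias** $2\alpha a$ times the **sensitivity** $1/\alpha$ is $2a$, which can be made of order $\kappa(B)$. For a penalty function this product is at least of order $K(B)$, already on linear problems.

**Theorem 2.5.** *Let $S:B\to\mathbb R$ be any function, and let $v(\xi)$ minimize $S(w)-\langle\xi,w\rangle$ over $B$. Assume that for all $\xi,\xi'\in\mathbb R^n$*

**1)** $\langle\xi,v(\xi)\rangle\ge\|\xi\|_*-b$;

**2)** $\|v(\xi)-v(\xi')\|\le L\|\xi-\xi'\|_*$.

*Then $Lb\ge K(B)/6$.*

*Proof.* The convex function $\Psi(\xi)=\max_{w\in B}(\langle\xi,w\rangle-S(w))$ has gradient $v(\xi)$. Therefore

$$\Psi(\xi)-\Psi(0)=\int_0^1\langle\xi,v(t\xi)\rangle\,dt\ge-\tfrac14\|\xi\|_*+\int_{1/4}^1\Big(\|\xi\|_*-\frac bt\Big)dt=\tfrac12\|\xi\|_*-b\ln4 .$$

So $0\le\Psi^*+\Psi(0)\le b\ln4$ on $\frac12B$. By Proposition 2.3, $4L\Psi^*(w/2)$ satisfies (1.3) on $B$. Its oscillation is at most $4Lb\ln4\le6Lb$. ∎

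The upper bound combines the stability argument of [6] with Gaussian smoothing [1, 8].

**Theorem 2.6.** *For every norm on $\mathbb R^n$, $\ K(B)\le4\sqrt{n\,\kappa(B)}$.*

*Proof.* By the Kiefer–Wolfowitz form of John's theorem [11], there are finitely many $\xi_i$ with $\|\xi_i\|_*\le1$, and weights $p_i>0$ with sum one, such that $\Gamma=\sum p_i\xi_i\xi_i^{\mathsf T}$ is invertible and

$$\|\Gamma^{-1/2}\xi\|_2\le\sqrt n\,\|\xi\|_*,\qquad\forall\xi .$$

Put $Z=\sum\sqrt{p_i}\,\chi_i\xi_i$, where the $\chi_i$ are independent standard Gaussian variables.

Take $a>\kappa(B)$. Apply Theorem 2.4 with a continuous $2a$-admissible map, $\mathbf W=B$ and $\Phi=-\langle\xi,w\rangle$. This gives a $1/\alpha$-Lipschitz map $v(\xi)$ with $\|\xi\|_*\le\langle\xi,v(\xi)\rangle+4\alpha a$. As a function of $\chi_i$, the number $\langle\xi_i,v(Z)\rangle$ is $\sqrt{p_i}/\alpha$-Lipschitz. Gaussian integration by parts gives $\mathbb E\langle Z,v(Z)\rangle\le1/\alpha$. With $\alpha=1/(2\sqrt a)$ we get $\mathbb E\|Z\|_*\le4\sqrt a$.

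Let $\Psi(\xi)=\mathbb E\|\xi+Z\|_*$. Its gradient is the mean of a $B$-valued function of $\xi+Z$. So $\|\nabla\Psi(\xi)-\nabla\Psi(\xi')\|$ is at most the $L_1$ distance between the densities of $\xi+Z$ and $\xi'+Z$. That distance is at most $\|\Gamma^{-1/2}(\xi-\xi')\|_2\le\sqrt n\|\xi-\xi'\|_*$.

By Proposition 2.3, $\sqrt n\,\Psi^*$ satisfies (1.3). Since $\Psi\ge\|\cdot\|_*$ and $\Psi(0)\le4\sqrt a$, we have $-4\sqrt a\le\Psi^*\le0$ on $B$. Let $a\downarrow\kappa(B)$. ∎

## 3. Norms on which the advantage is attained.

We first build a stabilizer on the space of functions on a binary tree of depth $T$. That space has dimension $2^T-1$. We then map it randomly to dimension about $T^2$. The stabilizer is carried over by solving an auxiliary equilibrium problem, whose solutions turn out to be supported on small subtrees.

### 3.1. Auxiliary theorems.

A **network** is a finite set with weights $\pi_i>0$ and symmetric numbers $c_{ij}\ge0$. Put

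$$(\Delta g)_i=\pi_i^{-1}\sum_jc_{ij}(g_i-g_j),\qquad R=(I+\Delta)^{-1},\qquad\mathcal E[\varphi]=\sum_{i,j}c_{ij}\varphi_{ij}.$$

The matrix $R$ is stochastic, and it is a self-adjoint contraction of $\ell_2(\pi)$. The following criterion is related to Ball's Markov cotype [3], where the right side contains differences in place of norms.

**Proposition 3.1.** *Suppose that a finite-dimensional norm satisfies*

$$\mathcal E\big[\|g_i-g_j\|^2\big]\le a\sum_i\pi_i\|f_i\|^2,\qquad g=Rf,$$

*for all networks and all vectors $f_i$. Then its unit ball carries a $2a$-admissible map.*

*Proof.* Take finitely many $x_i\in B$ and symmetric $c_{ij}\ge0$. Put $d_i=\sum_jc_{ij}(x_i-x_j)$ and $\pi_i=\|d_i\|+\tau$, with $\tau>0$. Then $f_i=x_i+d_i/\pi_i$ has norm at most $2$, and $Rf=x$. Letting $\tau\to0$, we obtain

$$\mathcal E\big[\|x_i-x_j\|^2\big]\le4a\sum_i\|d_i\|=\max_{\|\xi_i\|_*\le2a}\mathcal E\big[\langle\xi_i-\xi_j,x_i-x_j\rangle\big].$$

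By the minimax theorem, one choice of the $\xi_i$ gives $\langle\xi_i-\xi_j,x_i-x_j\rangle\ge\|x_i-x_j\|^2$ for all pairs. Tychonoff's theorem extends this from finite subsets to $B$. ∎

**Proposition 3.2.** *Let $\psi\ge0$ be convex and differentiable on $\mathbb R$. Let $f$ be real-valued, $g=Rf$, and let $\omega\ge0$ satisfy $\omega+\Delta\omega\ge0$. Then*

$$\mathcal E\big[\omega_i\big(\psi(g_j)-\psi(g_i)-\psi'(g_i)(g_j-g_i)\big)\big]\le\sum_i\pi_i\omega_i\psi(f_i).$$

*Proof.* Since $\Delta g=f-g$, the left side equals $\sum_i\pi_i\omega_i[\psi'(g_i)(f_i-g_i)-(\Delta\psi(g))_i]$. By convexity and self-adjointness, this is at most

$$\sum_i\pi_i\omega_i\psi(f_i)-\sum_i\pi_i\psi(g_i)(\omega+\Delta\omega)_i .$$

The last sum is nonnegative. ∎

Now let the $f_i$ be signed measures on a finite set $U$, with no zero masses. Put $g=Rf$ and $m_i=(R|f|)_i$. Inside $\mathcal E[\cdot]$ we abbreviate

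$$u=g_i-g_j,\qquad m=m_i+m_j .$$

**Proposition 3.3.** *Let $\mathcal F$ be a family of pairs $(I,J)$ of disjoint nonempty subsets of $U$. Suppose that for each $t\in U$ at most $N$ pairs have $t\in I$, and that the sets $J$ of these pairs are disjoint. Then, for $0<\eta<1$,*

$$\mathcal E\Big[\sum_{\mathcal F}\frac{m(J)}{m(I\cup J)}\,u(I)^2\Big]\le\frac{4N^\eta}\eta\sum_i\pi_i\|f_i\|_1^2 .$$

*Proof.* The condition $\omega+\Delta\omega\ge0$ says that $\omega\ge P\omega$ for the substochastic matrix $P_{ij}=c_{ij}/(\pi_i+\sum_lc_{il})$. It holds for $m_i(J)$. By concavity it also holds for $\omega_i=m_i(J)^{1-\eta}$.

Apply Proposition 3.2 to $f_i(I)$, with this weight and $\psi(z)=|z|^{1+\eta}$. Since $|g_i(I)|,|g_j(I)|\le m(I)$, the inner bracket there is at least $\frac\eta2m(I)^{\eta-1}u(I)^2$. Symmetrize in $i,j$, using $\omega_i+\omega_j\ge m(J)^{1-\eta}$. Since $(m(J)/m(I))^{1-\eta}\ge m(J)/m(I\cup J)$, we get

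$$\mathcal E\Big[\frac{m(J)}{m(I\cup J)}u(I)^2\Big]\le\frac4\eta\sum_i\pi_i\,m_i(J)^{1-\eta}|f_i(I)|^{1+\eta}.$$

Write $\alpha_i=\|f_i\|_1$, so that $m_i(U)=(R\alpha)_i$. By Hölder's inequality and the assumption on $\mathcal F$,

$$\sum_{\mathcal F}m_i(J)^{1-\eta}|f_i(I)|^{1+\eta}\le\alpha_i^\eta\sum_t|f_i(t)|\sum_{(I,J):\,t\in I}m_i(J)^{1-\eta}\le N^\eta\alpha_i^{1+\eta}(R\alpha)_i^{1-\eta}.$$

Finally, $\sum\pi_i\alpha_i^{1+\eta}(R\alpha)_i^{1-\eta}\le\sum\pi_i\alpha_i^2$, because $R$ is a contraction. ∎

**The tree norm.** Let $T$ be a power of two, and let $\mathcal T$ be the binary tree with levels $0,\dots,T-1$. For a power of two $\ell\le T$, an **$\ell$-block** $\beta$ consists of a top vertex $\rho$, whose level is divisible by $\ell$, and all its descendants fewer than $\ell$ levels below. We write $\ell_\beta=\ell$, and $\partial\beta$ for the lowest level of $\beta$. For each $\ell$, the $\ell$-blocks partition $\mathcal T$.

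For a signed measure $z$ on $\partial\beta$, put

$$\hat z=\sum_{t\in\partial\beta}z(t)\mathbf 1_{[\rho,t]}\in\mathbb R^{\mathcal T},$$

where $[\rho,t]$ is the path from $\rho$ to $t$. Fix $0<\gamma\le1/4$ and define

$$\|y\|_{\mathcal T}^2=\min\Big\{\sum_\beta\ell_\beta^{2\gamma}\|z_\beta\|_1^2:\ y=\sum_\beta\hat z_\beta\Big\}.$$

This is a norm. Using $1$-blocks, the Cauchy–Schwarz inequality and the $T$-block, respectively, we get

$$\|y\|_{\mathcal T}\le\|y\|_2,\qquad|y(s)|\le C\gamma^{-1/2}\|y\|_{\mathcal T},\qquad\|\mathbf 1_P\|_{\mathcal T}\le T^\gamma,\tag{3.1}$$

for every vertex $s$ and every path $P$ from the root to a leaf.

**Theorem 3.4.** *The unit ball of $\|\cdot\|_{\mathcal T}$ carries a continuous $C\gamma^{-3}$-admissible map.*

*Proof.* We verify the hypothesis of Proposition 3.1, and then apply Proposition 2.2. Put $\eta=\gamma/2$.

*Step 1: one block.* Let $\beta$ be an $L$-block, and let $f_i,u,m$ be as above with $U=\partial\beta$. Identify a vertex $s\in\beta$ with the set of points of $U$ at or below it, so that $u(s)$ and $m(s)$ are defined. We claim that, for each pair $(i,j)$, we can write $\hat u=\sum_{\beta'\subset\beta}\hat z_{\beta'}$ in such a way that

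$$\mathcal E\Big[\sum_{\ell_{\beta'}=\ell}\|z_{\beta'}\|_1^2\Big]\le\frac C\eta\Big(\frac L\ell\Big)^\eta\sum_i\pi_i\|f_i\|_1^2,\qquad\forall\ell\le L.\tag{3.2}$$

Define

$$V_\ell=\sum_{\beta'}\sum_{t\in\partial\beta'}\frac{m(t)}{m(\rho')}\,u(t)\,\mathbf 1_{[\rho',t]},$$

where $\beta'$ runs over the $\ell$-blocks in $\beta$, and $\rho'$ is the top of $\beta'$. Then $V_1=\hat u$, so

$$\hat u=V_L+\sum_{\ell<L}(V_\ell-V_{2\ell}).$$

The term $V_L$ comes from a measure on $\partial\beta$ of norm at most $\max_t|u(t)|\le\|u\|_2$. Proposition 3.2, with $\omega=1$ and $\psi(z)=z^2$ in each coordinate, gives (3.2) for $\ell=L$.

For $\ell<L$, a $2\ell$-block with top $\rho$ splits into one upper $\ell$-block and several lower ones. Below, $s$ denotes a bottom vertex of the upper block, $t$ a bottom vertex of a lower block, and $t\prec s$ means that $t$ lies below $s$.

On a lower block with top $\rho'$, we have $V_\ell-V_{2\ell}=\hat z$ with

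$$z(t)=\Big(1-\frac{m(\rho')}{m(\rho)}\Big)\frac{m(t)}{m(\rho')}u(t).$$

The numbers $m(t)/m(\rho')$ sum to one, and $m(t)\le m(\rho')$. Jensen's inequality therefore gives

$$\|z\|_1^2\le\sum_t\Big(1-\frac{m(t)}{m(\rho)}\Big)u(t)^2 .$$

Apply Proposition 3.3 to the pairs $(t,\rho\setminus t)$, taken over all $2\ell$-blocks in $\beta$. A point of $U$ lies in $L/(2\ell)$ of the sets $t$, and the corresponding sets $\rho\setminus t$ are disjoint. So the lower blocks satisfy (3.2).

On the upper block, $V_\ell-V_{2\ell}=\hat z$ with

$$z(s)=\sum_{t\prec s}\frac{m(t)}{m(\rho)}\big(u(s)-u(t)\big).$$

Jensen's inequality and $m(s)\le m(\rho)$ give

$$\|z\|_1^2\le\sum_s\sum_{t\prec s}\frac{m(t)}{m(s)}\big(u(s)-u(t)\big)^2 .$$

Assign each set $t\prec s$ independently, with equal probabilities, to one of two parts $I_s,J_s$ of $s$. Conditionally on $t\subset J_s$, the mean of $u(I_s)$ is $\frac12(u(s)-u(t))$. Hence

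$$\mathbb E\big[m(J_s)u(I_s)^2\big]\ge\tfrac18\sum_{t\prec s}m(t)\big(u(s)-u(t)\big)^2 .$$

Consider the pairs $(I_s,J_s)$ over all $2\ell$-blocks in $\beta$, discarding those with an empty member. If a point of $U$ lies in $t\subset I_s$, then $J_s\subset s\setminus t$, whereas all deeper pairs involving that point lie inside $t$. So every outcome satisfies the hypothesis of Proposition 3.3 with $N=L/(2\ell)$. Averaging over the outcomes completes the proof of (3.2).

*Step 2: all blocks.* Now let $f_i=\sum_\beta\hat f_{\beta,i}\in\mathbb R^{\mathcal T}$ and $g=Rf$. By continuity we may assume that the measures $f_{\beta,i}$ have no zero masses. Step 1, applied to each $\beta$, gives

$$g_i-g_j=\sum_{\beta'}\sum_{\beta\supset\beta'}\hat z_{\beta,\beta'} .$$

Each $\beta'$ lies in exactly one block of each height $\ge\ell_{\beta'}$. By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{\beta\supset\beta'}z_{\beta,\beta'}\Big\|_1^2\le\frac C\eta\sum_{\beta\supset\beta'}\Big(\frac{\ell_\beta}{\ell_{\beta'}}\Big)^\eta\|z_{\beta,\beta'}\|_1^2 .$$

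Together with (3.2), and summing over powers of two $\ell$, this gives

$$\mathcal E\big[\|g_i-g_j\|_{\mathcal T}^2\big]\le\frac C{\eta^2}\sum_\beta\sum_{\ell\le\ell_\beta}\ell^{2\gamma}\Big(\frac{\ell_\beta}\ell\Big)^{\gamma}\sum_i\pi_i\|f_{\beta,i}\|_1^2\le\frac C{\gamma^3}\sum_i\pi_i\sum_\beta\ell_\beta^{2\gamma}\|f_{\beta,i}\|_1^2 .$$

Minimize over the representations of the $f_i$. ∎

**Norms that favour small subtrees.** From now on, a **subtree** is a connected subset of $\mathcal T$ containing the root. Let $\nu$ be the measure with mass $T$ at the root and mass $1$ at every other vertex. Let $\mathcal Z$ be the set of functions $\zeta\ge0$ on $\mathcal T$ that are nonincreasing away from the root and satisfy $\sum\nu(s)\zeta(s)\le1$. For $1\le p<2$ put

$$N_p(y)^2=\min_{\zeta\in\mathcal Z}\sum_sy(s)^2\zeta(s)^{1-2/p},\qquad0\cdot\infty=0 .$$

The case $p=1$ is a structured sparsity norm of the type studied in [13]. The proof of part 1) below is the classical argument for Banach lattices [12, §1.f].

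**Proposition 3.5.**

**1)** *$N_p$ is a norm, and $N_p(x)^2+(p-1)N_p(y)^2\le\frac12N_p(x+y)^2+\frac12N_p(x-y)^2$.*

**2)** *If $y$ is supported on a subtree $A$, then $N_p(y)\le\nu(A)^{1/p-1/2}\|y\|_2$ and $N_1(y)\le\nu(A)^{1-1/p}N_p(y)$.*

**3)** *If $\|\sigma_A\|_2^2\le a^2\nu(A)$ for all subtrees $A$, then $|\langle\sigma,y\rangle|\le aN_1(y)$ for all $y$.*

**4)** *If $y\ne0$ and $\sigma\in\partial N_1(y)$, then $y$ is supported on a subtree $A$ with $\|\sigma_A\|_2^2=\nu(A)$.*

*Proof.* 1) The function $(h,\zeta)\mapsto h^{2/p}\zeta^{1-2/p}$ is jointly convex. So $h\mapsto N_p(h^{1/p})^p$ has a convex unit sublevel set in $\{h\ge0\}$, and by homogeneity it is convex. Also, $N_p(y)$ is monotone in $|y|$ and is at least $\|y\|_2$. It follows that $N_p$ is a norm.

As a minimum of linear functions, $N_p(y)^2$ is superadditive in $y^2$. Apply coordinatewise the two-point inequality (see [4])

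$$\big(x^2+(p-1)y^2\big)^{1/2}\le\big(\tfrac12|x+y|^p+\tfrac12|x-y|^p\big)^{1/p}.$$

This yields $N_p(x)^2+(p-1)N_p(y)^2\le\big(\frac12N_p(x+y)^p+\frac12N_p(x-y)^p\big)^{2/p}$, and the claim follows since $p\le2$.

2) For the first bound, use $\zeta=\mathbf 1_A/\nu(A)$. For the second, let $\zeta$ be optimal for $N_p(y)$. By Hölder's inequality, $\nu(A)^{2/p-2}\zeta^{2/p-1}\mathbf 1_A$ belongs to $\mathcal Z$. Use this function for $N_1(y)$.

3) Let $\zeta$ be optimal for $N_1(y)$. Its nonempty level sets $A_\tau=\{\zeta>\tau\}$ are subtrees, and

$$\langle\sigma,y\rangle^2\le N_1(y)^2\int_0^\infty\|\sigma_{A_\tau}\|_2^2\,d\tau\le a^2N_1(y)^2\int_0^\infty\nu(A_\tau)\,d\tau\le a^2N_1(y)^2 .$$

4) By 2), $\sigma$ satisfies the hypothesis of 3) with $a=1$. Since $\langle\sigma,y\rangle=N_1(y)$, equality holds throughout the last display. So $\|\sigma_{A_\tau}\|_2^2=\nu(A_\tau)$ for almost all $\tau$. For small $\tau$, the set $A_\tau$ is the support of $\zeta$, which contains that of $y$. ∎

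Random quotients go back to Gluskin [10]. Saving dimension by counting subtrees is an idea of model-based compressive sensing [5].

**Proposition 3.6.** *There is an absolute constant $C_1$ with the following property. For all $n$ and $T$ there are Euclidean unit vectors $a_s\in\mathbb R^n$, $s\in\mathcal T$, such that for all subtrees $A$, all $\theta\in\mathbb R^n$ and all $s\in\mathcal T$,*

$$\sum_{t\in A}\langle\theta,a_t\rangle^2\le C_1^2\Big(1+\frac{\nu(A)}n\Big)\|\theta\|_2^2,\qquad\sum_{t\in A\setminus\{s\}}\langle a_s,a_t\rangle^2\le C_1^2\,\frac{\nu(A)}n .\tag{3.3}$$

*Proof.* Choose the $a_s$ independently and uniformly in $\{\pm n^{-1/2}\}^n$. For a fixed unit vector $\theta$ we have $\mathbb E\exp(n\langle\theta,a_t\rangle^2/4)\le\sqrt2$. So, for a fixed set of at most $j$ vertices, $n\sum\langle\theta,a_t\rangle^2$ exceeds $r$ with probability at most $2^{j/2}e^{-r/4}$. There are at most $4^j$ subtrees with $j$ vertices.

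For the first inequality, take $r=C(n+j)$ and a union bound over the subtrees and a $\frac12$-net of the sphere with at most $5^n$ points. For the second, condition on $a_s$, take $r=C(T+j)$, and use a union bound over the subtrees and the fewer than $2^T$ vertices $s$. Here $T+j\le2\nu(A)$. For large $C$, the total failure probability is less than one. ∎

### 3.2. Description of the norm and of its stabilizer.

**Theorem 3.7.** *Assume that*

**1)** *$n$ and $k$ are integers with $1\le k\le n$;*

**2)** *$0<\varepsilon\le1/2$.*

*Then there is a norm on $\mathbb R^n$ whose unit ball satisfies*

$$\kappa(B)\le Ck\varepsilon^{-3},\qquad K(B)\ge c\,\varepsilon\,k\,(n/k)^{1/2-\varepsilon}.$$

*Proof.* Steps 1–5 treat the case $k=1$.

*Step 1: the norm.* Put $\gamma=\varepsilon/2$, $p=1+\gamma$ and $C_2=10(C_1+1)$. Let $T$ be the largest power of two with

$$2T\le C_2^{-2}n^{(1-\gamma)/2}.$$

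If there is no such $T\ge2$, then $n$ is bounded by an absolute constant, and the Euclidean norm suffices. Otherwise define

$$M(y)=(2T)^{-1/p}N_p(y),\qquad\lambda=n^{1/p-1}(2T)^{-1/p},\qquad Q=\lambda\sqrt n .$$

The choice of $T$ gives $Q\ge C_2$. If $y$ is supported on a subtree $A$ with $\nu(A)=rn$, then Proposition 3.5, part 2), gives

$$M(y)\le Qr^{1/p-1/2}\|y\|_2,\qquad\text{and}\qquad\lambda N_1(y)\le M(y)\ \text{ if }r\le1 .\tag{3.4}$$

Let $\mathcal Y$ be the set of $y\in\mathbb R^{\mathcal T}$ that are supported on some subtree with $\nu(A)\le n$ and satisfy $\|y\|_{\mathcal T}\le1$ and $M(y)\le1$. With the vectors of Proposition 3.6, put $Gy=\sum_sy(s)a_s$. Our unit ball is the symmetric convex body

$$B=\operatorname{conv}\big(G\mathcal Y\cup\{z\in\mathbb R^n:\|z\|_2\le1\}\big).$$

By (3.4), every $x\in B$ can be written as

$$x=Gy_0+z_0,\qquad\max\{\|y_0\|_{\mathcal T},\ M(y_0),\ \lambda N_1(y_0),\ \|z_0\|_2\}\le1 .\tag{3.5}$$

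*Step 2: convex stabilizers are large.* For a path $P$ from the root to a leaf, $\nu(P)<2T\le n$. Proposition 3.5, part 2), gives $M(\mathbf 1_P)\le1$. By (3.1) and (3.4),

$$T^{-\gamma}\mathbf 1_P\in\mathcal Y,\qquad\lambda N_1(\mathbf 1_P)\le1 .$$

Let $y_s$ be the average of $\mathbf 1_P$ over all such paths through the vertex $s$, and put $x_s=T^{-\gamma}Gy_s\in B$. If $s',s''$ are the children of $s$, then $x_s=\frac12(x_{s'}+x_{s''})$.

The second inequality in (3.3) and Proposition 3.5, part 3), give

$$|\langle a_s,Gy\rangle-y(s)|\le\frac{C_1}{\sqrt n}N_1(y)\le\tfrac1{10}\lambda N_1(y),\qquad\forall y .$$

Applied to $y\in\mathcal Y$, together with (3.1), this shows that $\|a_s\|_*\le C\gamma^{-1/2}$. Applied at $s'$ to $y_{s'}-y_{s''}$, whose value at $s'$ is $1$, it shows that $\langle a_{s'},x_{s'}-x_{s''}\rangle\ge\frac45T^{-\gamma}$. Hence

$$\|x_{s'}-x_{s''}\|\ge c\sqrt\gamma\,T^{-\gamma}.$$

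If $S$ satisfies (1.3), the average of $S(x_s)$ therefore increases by at least $c\gamma T^{-2\gamma}$ from each level to the next. Since $T\ge cn^{(1-\gamma)/2}$,

$$K(B)\ge c\gamma T^{1-2\gamma}\ge c\,\varepsilon\,n^{1/2-\varepsilon}.$$

*Step 3: the auxiliary equilibrium problem.* Rescaling the map of Theorem 3.4, we obtain a continuous map $F$ on $\{\|y\|_{\mathcal T}\le2\}$ with

$$|\langle F(y),h\rangle|\le\tfrac16\|h\|_{\mathcal T},\qquad\langle F(y)-F(y'),y-y'\rangle\ge c\gamma^3\|y-y'\|_{\mathcal T}^2 .$$

For $x\in B$ consider the convex function

$$E_x(y)=\|x-Gy\|_2^2+\|y\|_{\mathcal T}^2+2^{-10}M(y)^2+\lambda N_1(y).$$

Choose an equilibrium point $y=y(x)$ of the function $(y,y')\mapsto\langle F(y),y'\rangle+E_x(y')$ on $\{\|y\|_{\mathcal T}\le2\}$. Put

$$z=x-Gy,\qquad\theta(x)=2z .$$

We shall show that a multiple of $\theta$ is admissible.

Comparison with $y_0$ from (3.5) gives $E_x(y)\le3+2^{-10}+\frac12<4$. Thus $\|y\|_{\mathcal T}<2$, $\|\theta\|_2<4$ and $M(y)<64$. The constraint is inactive, so

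$$G^{\mathsf T}\theta=\xi_1+\xi_2+\lambda\sigma,\tag{3.6}$$

where

$$\xi_1\in F(y)+\partial\|\cdot\|_{\mathcal T}^2(y),\qquad\xi_2\in2^{-10}\partial M^2(y),\qquad\sigma\in\partial N_1(y).$$

For all $h$,

$$|\langle\xi_1,h\rangle|\le5\|h\|_{\mathcal T},\qquad|\langle\xi_2,h\rangle|\le\tfrac18M(h),\qquad|\langle\sigma,h\rangle|\le N_1(h).\tag{3.7}$$

By (3.4), it follows that $\langle\theta,Gh\rangle\le7$ for $h\in\mathcal Y$. Since $\|\theta\|_2<4$, we conclude that

$$\|\theta(x)\|_*\le7 .\tag{3.8}$$

*Step 4: the solution is sparse.* We claim that $y(x)$ is supported on a subtree with $\nu(A)\le n/2$. If $y=0$, take the root alone. Otherwise take $A$ from Proposition 3.5, part 4), and write $\nu(A)=rn$. Then $\lambda\|\sigma_A\|_2=Q\sqrt r$.

Restrict (3.6) to $A$ and take Euclidean norms. By (3.3), (3.7), (3.1) and (3.4),

$$Q\sqrt r\le4C_1\sqrt{1+r}+5+\tfrac18Qr^{1/p-1/2}.$$

If $r\ge1/2$, dividing by $\sqrt r$ gives $Q\le4\sqrt3\,C_1+5\sqrt2+Q/4$. Then $Q<10(C_1+1)=C_2$, a contradiction.

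*Step 5: strong monotonicity.* Let $x,x'\in B$, with corresponding $y,z,\theta$ and $y',z',\theta'$. By Step 4, $y-y'$ is supported on a subtree with $\nu(A)\le n$. The definition of $B$ then gives

$$\|x-x'\|\le\|z-z'\|_2+\max\{\|y-y'\|_{\mathcal T},\ M(y-y')\}.$$

By Proposition 3.5, part 1), the subdifferential of $M^2$ is strongly monotone in the norm $M$, with modulus $2\gamma$. The other subdifferentials in (3.6) are monotone. Hence

$$\begin{aligned}\langle\theta-\theta',x-x'\rangle&=2\|z-z'\|_2^2+\langle G^{\mathsf T}(\theta-\theta'),y-y'\rangle\\&\ge2\|z-z'\|_2^2+c\gamma^3\|y-y'\|_{\mathcal T}^2+2^{-9}\gamma\,M(y-y')^2\\&\ge c\gamma^3\|x-x'\|^2 .\end{aligned}$$

Together with (3.8), this shows that a multiple of $\theta$ is $C\gamma^{-3}$-admissible. So $\kappa(B)\le C\varepsilon^{-3}$.

*Step 6: general $k$.* Split $\mathbb R^n$ into $k$ factors, each of dimension at least $n/(2k)$, and take the product of the balls just constructed. It suffices to show that $\kappa$ is subadditive and $K$ is superadditive under products.

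The first assertion follows by applying admissible maps factor by factor. For the second, let $S$ satisfy (1.3) on $B_1\times B_2$. Each function $S(v_1,\cdot)$ satisfies (1.3) on $B_2$, and $\phi(v_1)=\inf S(v_1,\cdot)$ satisfies it on $B_1$. Therefore

$$\sup S\ge\sup\phi+K(B_2)\ge\inf S+K(B_1)+K(B_2).\qquad∎$$

**Remark 3.8.** For $n\ge8$ and $\varepsilon=1/\ln n$, Theorems 2.6 and 3.7 give

$$\frac{ck}{\ln^2n}\le\kappa(B)\le Ck\ln^3n,\qquad K(B)\ge\frac{c\sqrt{kn}}{\ln n}.$$

So $K\le4\sqrt{n\kappa}$ is sharp up to logarithms over the whole range of $\kappa$.

**Remark 3.9.** Take $k=1$ and fix $\varepsilon$. By Theorem 2.4, one stabilizer serves all the problems admitted there, with a product of bias and sensitivity at most $C\varepsilon^{-3}$ in every dimension. By Theorem 2.5, every penalty function has a product at least $c\varepsilon n^{1/2-\varepsilon}$ on linear problems. Nothing is claimed about the cost of evaluating the stabilizer. Whether $\kappa=O(1)$ is compatible with $K\ge c\sqrt n$ remains open.
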